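\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[total={6.35in,8.6in}]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\eo}{\eta^{\mathrm{opt}}}
\newcommand{\tZ}{\tilde Z}
\newcommand{\tS}{\widetilde S}
\newcommand{\tO}{\tilde O}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\var}{\operatorname{var}}

\begin{document}

\title{\large\textbf{On the Critical Bandwidth in Smoothed Value Search for Maximizing\\ $t$-Year Survival Probability with Many Covariates}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Value search selects the linear treatment regime with the largest weighted Kaplan--Meier estimate of $t$-year survival. Jiang, Lu, Song and Davidian (2014) found numerically that Gaussian smoothing of this criterion removes its spurious local maxima and most of the upward bias of its maximum. We determine the bandwidths at which each effect occurs when the number of covariates satisfies $p\to\infty$ and $p/n\to0$. We assume one decision point, known propensity scores, independent censoring, and a smooth population value that rises toward its optimum. Apart from one continuous covariate, the covariates are sub-Gaussian with concentrated quadratic forms, for example independent. No survival model is used.

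There is an explicit critical bandwidth $h_c$ of order $(p/n)^{1/3}$. At bandwidth $xh_c$, the probability that the criterion has a single, well-conditioned local maximizer tends to one if $x>1$ and to zero if $0<x<1$. For $x>1$, gradient ascent finds this maximizer from any start, and we obtain the exact leading terms of its optimism and regret. The leading term of the optimism vanishes only at $x=2^{1/3}$. For normal covariates we obtain both terms for every $x\ge0$, including unsmoothed search. We also give, in that case, a polynomial-time algorithm that maximizes the unsmoothed criterion to within any fixed fraction of its optimism.
\end{abstract}

\section{Introduction}

The treatment that gives the best chance of surviving $t$ years often differs between patients. A model-free way to learn whom to treat is value search (Zhang et al., 2012): estimate the outcome under every regime in a class, and take the best. Jiang et al.\ (2014) developed this approach for censored outcomes with weighted Kaplan--Meier estimators. They met two difficulties. The criterion is very rough, so that it had to be maximized by a genetic algorithm, and its maximum overstates the best attainable survival probability. Replacing the indicator in the regime by a normal distribution function appeared to cure both. Their plotted criterion had one peak, and the bias in their simulations nearly disappeared.

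Their theory does not explain either finding. It shows that the smoothed and unsmoothed maxima agree to first order, and the bandwidth constant was found by trial. The question is pressing when there are many covariates. Their analysis of an AIDS trial used three of twelve available covariates. With many more, the bias grows and exhaustive search becomes infeasible. In the worst case, even approximate optimization over linear rules is intractable (Guruswami and Raghavendra, 2009; Munteanu et al., 2026).

For fixed $p$, the unsmoothed maximizer has the cube-root limit of Kim and Pollard (1990), and heavier smoothing gives a normal limit (Horowitz, 1992; Wu and Wang, 2021). For growing $p$, Mukherjee et al.\ (2021) obtained the rate $(p/n)^{1/3}$, up to a logarithm, for the closely related maximum score estimator. Feng et al.\ (2022) obtained rates and an algorithm for a smoothed and penalized version, under restricted strong convexity. Mei et al.\ (2018) gave sufficient conditions for an empirical criterion to inherit the stationary points of its mean. Maillard et al.\ (2020) and Asgari et al.\ (2025) studied expected numbers of stationary points for a fixed smooth loss, with normal covariates and $p\asymp n$. To our knowledge, no existing result locates the bandwidth at which value search becomes well behaved, or gives its bias and regret with exact constants on this scale as $p$ grows.

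In this article we answer these questions for $p\to\infty$ and $p/n\to0$. The setting is a single decision with known propensity scores, independent censoring and the regularity conditions of the Appendix. The two findings of Jiang et al.\ turn out to be governed by one number $h_c$. A single well-conditioned peak appears exactly when the bandwidth passes $h_c$, and the leading bias cancels exactly at $2^{1/3}h_c$. At that bandwidth the criterion is not concave even at the true optimum, so arguments from convexity do not apply. For normal covariates we also find the bias and regret below $h_c$, down to no smoothing at all. In that case a gradual reduction of the bandwidth nearly maximizes the unsmoothed criterion in polynomial time.

The proofs compare the criterion with a Gaussian field in a quadratic well, and they draw on the theory of spin glasses. For isotropic Gaussian fields, Fyodorov (2004) found the threshold in the expected number of stationary points, and Ben Arous et al.\ (2024) allowed anisotropic wells. The ground state was derived by replica methods (M\'ezard and Parisi, 1991; Fyodorov and Sommers, 2007); see also Klimovsky (2012). The idea of controlling approximate stationary points is from Huang and Sellke (2023), that of following top eigenvectors of the Hessian is from Subag (2021), and the tilting identity in Lemma 6 goes back to Schulz et al.\ (1988). Here the criterion is a nonlinear functional of non-Gaussian data, and even its Gaussian approximation is not isotropic.

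Section 2 describes the estimators and algorithms. Section 3 states the results, and Section 4 discusses their limits. Conditions and proofs are in the Appendix.

\section{Estimation of Optimal Treatment Regime with Many Covariates}

\subsection{Notation and Assumption}

Each patient has $p$ covariates $X=(X_0,Z)$, where the scalar $X_0$ has conditional density $f(s\mid z)$ given $Z=z$. The treatment is $A\in\{0,1\}$, the potential survival times are $T^*(0)$ and $T^*(1)$, and the censoring time is $T_C$. We observe $n$ independent copies of $(X,A,\tilde T,\delta)$, where $\tilde T=\min\{T^*(A),T_C\}$ and $\delta=I\{T^*(A)\le T_C\}$. Write $N(r)=I(\tilde T\le r,\delta=1)$ and $Y(r)=I(\tilde T\ge r)$.

We assume that $A$ is independent of the potential times given $X$, and that $T_C$ is independent of all the other variables. The propensity score $\pi(X)=P(A=1\mid X)$ is known, as in a trial. Put $\pi_A=A\pi(X)+(1-A)\{1-\pi(X)\}$. The distribution may change with $n$.

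Let $\tZ=(1,Z^T)^T$. The regimes are $g_\eta(X)=I(X_0\ge\eta^T\tZ)$, with $\eta$ in a closed ball $\mathcal E\subset\mathbb R^p$. Thus we fix the scale through the coefficient of $X_0$, as in Horowitz (1992), whereas Jiang et al.\ fix the norm. Let $S(\eta)$ be the $t$-year survival probability under $g_\eta$, and let $\eo$ maximize it over $\mathcal E$. The best regime overall need not be linear.

\subsection{Estimation Procedure}

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. For $h>0$ put $g_{\eta,h}(X)=\Phi\{(X_0-\eta^T\tZ)/h\}$, and put $g_{\eta,0}=g_\eta$. The estimator of Jiang et al.\ is
\[
\tS(\eta,h)=\prod_{r\le t}\left\{1-\frac{\sum_iw_i\,dN_i(r)}{\sum_iw_iY_i(r)}\right\},\qquad
w_i=\frac{A_ig_{\eta,h}(X_i)+(1-A_i)\{1-g_{\eta,h}(X_i)\}}{\pi_{A_i}} .
\]
Let $\tilde\eta_h$ be any maximizer over $\mathcal E$. Its \emph{optimism} and \emph{regret} are
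\[
B_n(h)=\tS(\tilde\eta_h,h)-\tS(\eo,0),\qquad R_n(h)=S(\eo)-S(\tilde\eta_h).
\]
The error in the reported optimal survival probability is $B_n(h)$ plus the error that one would make if $\eo$ were known.

Let $S^{\rm opt}(\cdot)$ and $\Lambda^{\rm opt}(\cdot)$ be the survival and cumulative hazard functions under $g_{\eo}$. The first-order effect on the estimator of moving a patient into the treated group of the regime is
\[
W=-\frac{2A-1}{\pi_A}\,S^{\rm opt}(t)\int_0^t\frac{dN(r)-Y(r)\,d\Lambda^{\rm opt}(r)}{S^{\rm opt}(r)P(T_C\ge r)} .
\]
Define
\begin{align*}
m_1(s,z)&=f(s\mid z)\,E[I\{T^*(1)>t\}-I\{T^*(0)>t\}\mid X_0=s,Z=z],\\
m_2(s,z)&=f(s\mid z)\,E(W^2\mid X_0=s,Z=z),
\end{align*}
and let $m_1'=\partial m_1/\partial s$. The \emph{critical bandwidth} is
\begin{equation}\label{hc}
h_c=\left(\frac{\sigma^2p}{4\sqrt\pi\,\kappa^2n}\right)^{1/3},\qquad
\kappa=E\,m_1'(\tZ^T\eo,Z),\quad \sigma^2=E\,m_2(\tZ^T\eo,Z).
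\end{equation}
Here $\kappa$ is the curvature of $S$ in the intercept, and $\sigma^2$ measures the noise on the decision boundary.

\subsection{Computational Aspects}

Above $h_c$ we use projected gradient ascent, which repeatedly replaces $\eta$ by the point of $\mathcal E$ nearest to $\eta+\beta_n\nabla\tS(\eta,h)$.

Below $h_c$ we use \emph{bandwidth descent}. Its inputs are bandwidths $h_0>h_c>h_1>0$ and an integer $J$. Put $d^2=(h_0^2-h_1^2)/J$. Start from $h=h_0$ and the output $\eta$ of gradient ascent at $h_0$, and repeat the following $J$ times.
\begin{enumerate}
\item Among unit vectors orthogonal to all directions used so far, find $e$ maximizing $e^T\nabla^2\tS(\eta,h)e$. Choose its sign so that $e^T\nabla\tS(\eta,h)\ge0$.
\item Replace $\eta$ by $\eta+de$, and $h^2$ by $h^2-d^2$.
\end{enumerate}
To obtain $k$ regimes, run the loop $k$ times from the same start, also excluding the directions used in earlier runs. After gradient ascent, the work consists of $kJ$ eigenvector computations for $p\times p$ matrices.

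\section{Asymptotic Properties}

The results hold under conditions A1--A5 in the Appendix. In brief, these require positivity, smoothness in $X_0$ only, and that $S$ increase at a quadratic rate along rays toward $\eo$. They require $Z$ to be standardized and sub-Gaussian with concentrated quadratic forms, and $p\to\infty$ with $p/n\to0$. All bandwidths may depend on the data, but not on $\eta$.

\begin{theorem}
Assume A1--A5, and let $h/h_c\to^px\in(0,\infty)$.
\begin{enumerate}
\item[(i.)] If $x>1$, there is $c>0$ such that, with probability tending to one, $\tilde\eta_h$ is the only stationary point and the only local maximizer of $\tS(\cdot,h)$ in $\mathcal E$, and $\nabla^2\tS(\tilde\eta_h,h)\preceq-cI$.
\item[(ii.)] If $x>1$ and $K$ is a large enough constant, then with probability tending to one, gradient ascent with $\beta_n=(\log n)^{-K}$ is within $1/n$ of $\tilde\eta_h$ after $(\log n)^{K+2}$ steps, from every start in $\mathcal E$.
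\item[(iii.)] If $x<1$, then for every $c>0$, the probability that $\tilde\eta_h$ is the only local maximizer and $\nabla^2\tS(\tilde\eta_h,h)\preceq-cI$ tends to zero.
\end{enumerate}
\end{theorem}

Define
\[
b(x)=\begin{cases}9/2-4\sqrt x,&0\le x\le1,\\ 1/x-x^2/2,&x\ge1,\end{cases}
\qquad
\mathcal R(x)=\begin{cases}(3-x^2)/2,&0\le x\le1,\\ 1/x,&x\ge1.\end{cases}
\]

\begin{theorem}
Assume A1--A5, and let $h/h_c\to^px\in[0,\infty)$.
\begin{enumerate}
\item[(i.)] If $x\ge1$, or if $Z$ is normal, then
\[
\frac{B_n(h)}{\kappa h_c^2}\to^pb(x),\qquad \frac{R_n(h)}{\kappa h_c^2}\to^p\mathcal R(x).
\]
\item[(ii.)] In all cases, $B_n(h)/(\kappa h_c^2)\ge b(x)-o_p(1)$. Hence $B_n(h)=o_p(h_c^2)$ if and only if $x=2^{1/3}$.
\end{enumerate}
\end{theorem}

\begin{theorem}
Assume A1--A5 with $Z$ normal, and let $h/h_c\to^px\in[0,1)$; the choice $h=0$ is allowed. For every $\epsilon>0$ and integer $k$, there are constants $x_0>1>x_1>0$ and $J$ with the following property. If $h_0/h_c\to^px_0$ and $h_1/h_c\to^px_1$, then with probability tending to one, the outputs $\eta_1,\dots,\eta_k$ of bandwidth descent satisfy
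\begin{enumerate}
\item[(i.)] $\tS(\eta_i,h)\ge\max_{\eta\in\mathcal E}\tS(\eta,h)-\epsilon B_n(h)$ for all $i$;
\item[(ii.)] $|\eta_i-\eta_j|^2\ge2(1-x^2-\epsilon)h_c^2$ for all $i\ne j$.
\end{enumerate}
\end{theorem}

Given a rough upper bound, three runs of gradient ascent estimate $h_c$.

\begin{corollary}
Assume A1--A5, and let $h_*$ be a deterministic bandwidth with $2h_c\le h_*=O(h_c)$. Let $V_j=\max_\eta\tS(\eta,2^jh_*)$, $d_1=V_0-V_1$, $d_2=V_1-V_2$, and
\[
\hat h_c=h_*\left\{\frac{6(4d_1-d_2)}{2d_2-d_1}\right\}^{1/3}.
\]
Then $\hat h_c/h_c\to^p1$. At $h=2^{1/3}\hat h_c$, Theorem 1(i.)--(ii.) applies and $B_n(h)=o_p\{(p/n)^{2/3}\}$.
\end{corollary}

For normal covariates, unsmoothed value search therefore has regret $\frac32\kappa h_c^2$ and optimism $\frac92\kappa h_c^2$ to first order. The optimism exceeds $n^{-1/2}$ in order once $p\gg n^{1/4}$. A bandwidth of order $n^{-1/3}$, the choice for fixed $p$, corresponds to $x=0$ and changes neither constant. The bandwidth $2^{1/3}h_c$ removes the leading optimism and lowers the regret by about 47\%.

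Theorem 1(i.) is not a statement of concavity. By \eqref{edge} and Lemma 2, the largest eigenvalue of $\nabla^2\tS(\eo,h)$ is at least $\kappa(2x^{-3/2}-1)-o_p(1)$. This is positive for all $x<2^{2/3}$.

\section{Discussion}

The two benefits of smoothing are linked. Under our conditions, the bandwidth that cancels the bias exceeds the bandwidth that makes the search easy by the universal factor $2^{1/3}$. The survival and censoring distributions enter only through $\kappa$ and $\sigma^2$.

Several limits should be noted. Below $h_c$, we show that the criterion has either a second local maximum or a nearly flat direction at its maximum; we do not count local maxima. The upper bound on the optimism below $h_c$ is the only step that uses normality, but the regret formula in that range and Theorem 3 depend on it. The cancellation at $2^{1/3}h_c$ concerns the leading term, so it yields $B_n=o_p(n^{-1/2})$ only for $p=O(n^{1/4})$. The results are limits as $p\to\infty$, and we have not studied their accuracy for small $p$. Estimated propensity scores, augmented estimators and several decision points are not covered.

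\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\section{Proof of Theorems}

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $\lambda_j$ for the $j$th largest eigenvalue. The following conditions hold with constants $c_0,C_0>0$ free of $n$.
\begin{enumerate}
\item[A1.] $c_0\le\pi(X)\le1-c_0$ and $P(\tilde T>t\mid X,A)\ge c_0$. The potential survival times have continuous distributions.
\item[A2.] $EZ=0$, $EZZ^T=I$, $E\exp(v^TZ)\le\exp(C_0|v|^2)$ for all $v$, and $\var(\tZ^TM\tZ)\le C_0\|M\|_F^2$ for all matrices $M$.
\item[A3.] $f\le C_0$ and $\sigma^2\ge c_0$. The functions $m_1$, $m_1'$ and $m_2$ are $C_0$-Lipschitz in $s$ for every $z$.
\item[A4.] $\mathcal E$ has radius at most $C_0$ and contains the ball of radius $c_0$ about $\eo$. On $\mathcal E$, $(\eo-\eta)^T\nabla S(\eta)\ge c_0|\eta-\eo|^2$.
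\item[A5.] $p\to\infty$ and $p/n\to0$.
\end{enumerate}

Condition A2 holds for independent standardized coordinates that are uniformly sub-Gaussian, including discrete ones. An invertible affine change of $Z$ only reparametrizes the regimes. The left side of A4 equals $E\{m_1(\tZ^T\eta,Z)\tZ^T(\eta-\eo)\}$, whose integrand is nonnegative whenever $g_{\eo}$ is optimal among all regimes.

For an example, take such a $Z$, an independent standard normal $X_0$, $\pi=1/2$, a bounded $\eo$ and a fixed censoring law with $P(T_C>t)>0$. Let $T^*(j)$ be exponential with rate $\lambda_0(Z)\exp\{-j\tanh(X_0-\tZ^T\eo)\}$. Then A1--A4 hold for every measurable $\lambda_0$ with values in $[1/2,1]$.

\medskip\noindent\textbf{Conventions.}
Put $a=h_c$ and $\ell=\log(1/a)$. By A1, A3 and A4, $W$ is bounded and $\kappa,\sigma^2$ are bounded away from zero and infinity, so $a^3\asymp p/n$. We write ``whp'' for ``with probability tending to one''. A quantity is $\tO(\epsilon)$ if whp it is at most $\epsilon$ times a fixed power of $\ell$, uniformly in its arguments. The empirical measure is $P_n$, and $\mathcal N$ is an independent standard normal variable.

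We use the coordinates $\eta=\eo+au$ and $h=ax$, and write $\rho=1+|u|$. Fix $0<x_-<x_+$. Function values are considered for $x\in[0,x_+]$, and derivatives only for $x\in[x_-,x_+]$. Derivatives are in $u$ unless stated otherwise: $\partial_e$ is the derivative along $e$, where $|e|\le1$, and $\partial_0$ is that along the intercept direction $e_0$. Constants $c,C$ may change from line to line and are free of $n$.

Define
\[
H=\kappa^{-1}E\{m_1'(\tZ^T\eo,Z)\tZ\tZ^T\},\quad
\omega(Z)=\sigma^{-2}m_2(\tZ^T\eo,Z),\quad \Sigma=E\{\omega(Z)\tZ\tZ^T\},
\]
and $q(u,x)=(u^THu+x^2)/2$. Then $\omega$ is bounded, $H_{00}=\Sigma_{00}=E\omega=1$, and $H\succeq cI$ by A4. Since $\tr\{M(\Sigma-I)\}=\operatorname{cov}(\omega,\tZ^TM\tZ)$, and likewise for $H$, A2 gives
\begin{equation}\label{frob}
\|H-I\|_F+\|\Sigma-I\|_F\le C .
\end{equation}

\subsection{Reduction to a Gaussian Field}

The rescaled criterion and its population version are
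\[
F_n(u,x)=\frac{\tS(\eo+au,ax)-\tS(\eo,0)}{\kappa a^2},\quad
\bar F(u,x)=\frac{E\,S(\eo+au+ax\mathcal Ne_0)-S(\eo)}{\kappa a^2}.
\]
The Hessian $\nabla^2S(\eta)=-E\{m_1'(\tZ^T\eta,Z)\tZ\tZ^T\}$ is bounded and Lipschitz in operator norm. Hence $\bar F+q$ and its first two derivatives are $O(a\rho^3)$. By A4, on the whole parameter set,
\begin{equation}\label{pop}
\bar F\le C-c|u|^2,\qquad u^T\nabla\bar F\le C|u|-c|u|^2,\qquad|\nabla\bar F|\le C\rho .
\end{equation}
Let $U=(X_0-\tZ^T\eo)/a$, and put
\[
k_{u,x}(s,z)=\Phi\{(s-u^T\tilde z)/x\}-I(s\ge0),\qquad
\Xi_n(u,x)=\frac{(P_n-P)\{Wk_{u,x}(U,Z)\}}{\kappa a^2},
\]
where $\Phi(y/0)$ means $I(y\ge0)$.

\begin{lemma}
On the whole parameter set, $\Xi_n=\tO(\rho^{1/2})$ and $F_n-\bar F-\Xi_n=\tO(a^{1/2}\rho)$. For $j=1,2$, we have $\partial_e^j\Xi_n=\tO(1)$ and $\partial_e^j(F_n-\bar F-\Xi_n)=\tO(a^{1/2}+a\rho)$.
\end{lemma}

\begin{proof}
\emph{Step 1: uniform bounds.} Let $k=\partial_e^jk_{u,x}(U,Z)$ with $j\le2$. Put $\rho_0=\rho$ and $\rho_1=\rho_2=1$. The density of $U$ given $Z$ is at most $C_0a$, so $E|k|^m\le a\rho_jC^mm!$ for all $m\ge1$.

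Take any deterministic $a^8$-net for $(u,x,e)$ with $\exp\{O(p\ell)\}$ points. Let $k'$ correspond to a nearest net point $(u',x',e')$. Put $k^\circ=k'$ if $j=0$, and $k^\circ=k'I(|e'^T\tZ|\le\ell)$ otherwise. We claim that
\begin{equation}\label{net}
(P_n+P)|k-k^\circ|=\tO(a^3).
\end{equation}
Write $\Delta=|(u-u')^T\tZ|+|x-x'|$. Both partial derivatives of $\Phi(y/x)$ are at most $C/|y|$ in modulus. So for $j=0$,
\[
|k-k^\circ|\le I(|U-u'^T\tZ|\le a^3)+Ca^{-3}\Delta ,
\]
while for $j=1,2$,
\[
|k-k^\circ|\le C(e'^T\tZ)^2I(|e'^T\tZ|>\ell)+C\ell^2\Delta+C|(e^T\tZ)^j-(e'^T\tZ)^j| .
\]
In each display the first term depends only on the net point. Its true and empirical means are $\tO(a^3)$, by Bernstein's inequality and a union bound, since $p/n\asymp a^3$. The other terms are smaller, because $\|P_n\tZ\tZ^T\|\le2$ whp. This proves \eqref{net}.

For a signed measure $\nu$ on the values of $(\tilde T,\delta)$, put $y_\nu(r)=\nu(\tilde T\ge r)$ and $N_\nu(r)=\nu(\tilde T\le r,\delta=1)$. Let $\|\nu\|_1$ be its total variation and $\|\nu\|_*=\sup_{r\le t}\{|y_\nu(r)|+|N_\nu(r)|\}$. Let $\hat\mu$ put mass $w_i/n$ at $(\tilde T_i,\delta_i)$, and let $\hat\mu_*$ be its value at $(u,x)=(0,0)$. Put $\hat\nu_0=\hat\mu-\hat\mu_*$ and $\hat\nu_j=\partial_e^j\hat\mu$ for $j=1,2$. Expectations of these measures are written without hats.

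The measure $\hat\nu_j$ has masses $(2A_i-1)k_i/(n\pi_{A_i})$. Cut the time axis at $O(a^{-8})$ points, so that each open interval between them has probability at most $a^8$. Bernstein's inequality over the net and these cut points, together with \eqref{net}, gives
\begin{equation}\label{meas}
\|\hat\nu_j-\nu_j\|_*=\tO(a^2\rho_j^{1/2}),\quad
\|\hat\nu_j\|_1+\|\nu_j\|_1=\tO(a\rho_j),\quad
\|\hat\mu-\mu\|_*=\tO(a^{3/2}).
\end{equation}
The last bound uses $\rho\le C/a$ and $\|\hat\mu_*-\mu_*\|_*=O_p(n^{-1/2})$.

\emph{Step 2: linearization.} Let $\Psi(\mu)=\exp(-\int_0^tdN_\mu/y_\mu)$. By independent censoring, $\Psi(\mu)-\Psi(\mu_*)=\kappa a^2\bar F$. By the definition of $W$, $\Psi'(\mu_*)[\hat\nu_j-\nu_j]=\kappa a^2\partial_e^j\Xi_n$.

Whp all the measures $\mu,\hat\mu$ lie in a convex set on which the mass is bounded and $y_\mu(t)\ge c$. On that set, for $m\le3$,
\begin{equation}\label{psi}
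|\Psi^{(m)}(\mu)[\alpha_1,\dots,\alpha_m]|\le C\|\alpha_1\|_*\prod_{i\ge2}\|\alpha_i\|_1 .
\end{equation}
Indeed, each derivative of $\int dN_\mu/y_\mu$ is a sum of integrals of products of the $y_{\alpha_i}$ and powers of $1/y_\mu$, against $dN_\mu$ or one $dN_{\alpha_i}$. If $\alpha_1$ appears in the integrand, the bound is immediate. If it is the integrator, integrate by parts.

Write $\Psi(\hat\mu)-\Psi(\hat\mu_*)=\int_0^1\Psi'(\hat\mu_*+s\hat\nu_0)[\hat\nu_0]\,ds$. By \eqref{meas} and \eqref{psi}, moving the base point to $\mu_*+s\nu_0$ costs $\tO(a^{5/2}\rho)$. The part of the integral with argument $\nu_0$ is then $\kappa a^2\bar F$. In the part with argument $\hat\nu_0-\nu_0$, moving the base point to $\mu_*$ costs $\tO(a^3\rho^{3/2})=\tO(a^{5/2}\rho)$. In the same way, for $j=1,2$,
\begin{align*}
\Psi'(\hat\mu)[\hat\nu_j]&=\Psi'(\mu)[\nu_j]+\Psi'(\mu_*)[\hat\nu_j-\nu_j]+\tO(a^{5/2}+a^3\rho),\\
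\Psi''(\hat\mu)[\hat\nu_1,\hat\nu_1]&=\Psi''(\mu)[\nu_1,\nu_1]+\tO(a^3).
\end{align*}
By the chain rule, the lemma holds with $\Psi(\hat\mu)$ in place of $\tS$.

Finally, event times have no ties. So $\log\tS-\log\Psi(\hat\mu)=\sum_i\{\log(1-J_i)+J_i\}$, where $J_i=w_iN_i(t)/\{ny_{\hat\mu}(\tilde T_i)\}\le C/n$. This sum and its first two derivatives are at most $Cn^{-1}\{1+P_n(e^T\tZ)^2\}=O(a^3)$ whp.
\end{proof}

Let $\mathbb B$ be Gaussian white noise with control measure $ds\,\omega(z)P_Z(dz)$. Define
\[
\Xi(u,x)=(4\sqrt\pi/p)^{1/2}\int k_{u,x}\,d\mathbb B,\qquad F=\Xi-q,\qquad M(x)=\sup_{u\in\mathbb R^p}F(u,x).
\]
Shifting $s$ by a linear function of $z$ shows that $\Xi(\cdot,x)$ has stationary increments. Rescaling $s$ shows that $\Xi(\alpha u,\alpha x)$ has the law of $\alpha^{1/2}\Xi(u,x)$, as a process. Both $F$ and $\Xi_n-q$ solve the heat equation
\begin{equation}\label{heat}
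\partial F/\partial x=x\,\partial_0^2F .
\end{equation}

Write $D=|u-u'|+|x-x'|$. The increments of $\Xi$ have variance at most $CD/p$. Its directional derivatives of any fixed order have variance at most $C/p$, and are $Cp^{-1/2}$-Lipschitz in $L^2$ as functions of $(u,x,e)$. Dudley's entropy bound and Gaussian concentration, applied on dyadic balls, give the following whp.
\begin{enumerate}
\item[(G1)] $|\Xi|\le C\rho^{2/3}$ and $|\nabla\Xi|\le C\rho^{2/3}$ for all $u$.
\item[(G2)] On any fixed ball, $|\Xi(u,x)-\Xi(u',x')|\le CD^{1/3}$, and the derivatives of orders one to four have operator norm at most $C$. On a ball whose radius is a power of $\ell$, the same holds with $C$ replaced by a power of $\ell$.
\end{enumerate}
By (G1), all points within one of the maximum of $F$ lie in a fixed ball whp. Gaussian concentration on that ball shows that $M(x)$ equals a deterministic sequence plus $o_p(1)$.

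Call a statistic \emph{admissible} if it has the form
\[
\mathcal T(F)=\inf_{\alpha\in\mathcal I}\sup_{\beta\in\mathcal J}\Big\{c(\alpha,\beta)+\sum_ic_i\,\partial_{e_i}^{j_i}F(u_i,x_i)\Big\}.
\]
Here the sum has a fixed number of terms, the $c_i$ are constants, $j_i\le2$, and $u_i,x_i,e_i$ are blocks of coordinates of $(\alpha,\beta)$. The sets $\mathcal I,\mathcal J$ are deterministic and lie in dimension $O(p)$. Their radii, and the Lipschitz constant of the deterministic function $c$, are at most a power of $\ell$.

\begin{lemma}
For every admissible $\mathcal T$, deterministic sequence $t_n$ and $\epsilon>0$,
\[
P\{\mathcal T(F_n)\le t_n\}\le P\{\mathcal T(F)\le t_n+\epsilon\}+o(1),
\]
and the same holds with $F_n$ and $F$ interchanged.
\end{lemma}

\begin{proof}
We adapt the interpolation argument of Chernozhukov et al.\ (2013). By Lemma 1 we may replace $F_n$ by $\Xi_n-q$. By \eqref{net} and (G2), we may replace $\mathcal I,\mathcal J$ by nets, and each $k$ in $\Xi_n$ by $k^\circ$. These changes cost $o_p(1)$.

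We now have two arrays with $\exp\{O(p\ell)\}$ entries, $y_0+\sum_{i\le n}\xi_i$ and $y_0+\Gamma$. Here $y_0$ is deterministic, the $\xi_i$ are independent and centered, and $\Gamma$ is centered Gaussian. Entrywise,
\[
|\xi_i|=\tO(a/p),\qquad nE|\xi_i|^3=\tO(a/p^2).
\]
For two of the functions $k$, A3 gives
\[
E(W^2k_1k_2)=a\sigma^2E\Big\{\omega(Z)\int k_1k_2(s,Z)\,ds\Big\}+\tO(a^2),
\]
and $E(Wk_1)E(Wk_2)=\tO(a^2)$. Truncation changes these by less than any power of $a$. Since $\sigma^2/(n\kappa^2a^3)=4\sqrt\pi/p$, the covariances of the two arrays differ by $\tO(a/p)$ entrywise.

Put $\vartheta=p\ell^2$ and
\[
L(y)=-\vartheta^{-1}\log\sum_\alpha\Big(\sum_\beta e^{\vartheta y_{\alpha\beta}}\Big)^{-1}.
\]
This is within $O(1/\ell)$ of $\min_\alpha\max_\beta y_{\alpha\beta}$. Its gradient $\Pi$ is a probability vector. The derivative of $\log\Pi_{\alpha\beta}$ along an array $v$ is $\vartheta(v_{\alpha\beta}-2\bar v_\alpha+\bar v)$, where $\bar v_\alpha$ and $\bar v$ are the conditional and overall $\Pi$-means of $v$.

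Let $\chi$ be $L-t_n$ composed with a fixed function having three bounded derivatives. The last formula and H\"older's inequality give three facts:
\begin{itemize}
\item the entries of $\nabla^2\chi$ have absolute sum at most $C\vartheta$;
\item $|\nabla^3\chi[v_1,v_2,v_3]|\le C\vartheta^2\sum_i\sum_{\alpha,\beta}\Pi_{\alpha\beta}|v_{i,\alpha\beta}|^3$;
\item $\Pi(y+v)\le\exp(4\vartheta\max|v_{\alpha\beta}|)\,\Pi(y)$ entrywise.
\end{itemize}
Let $y_s=y_0+s^{1/2}\sum_i\xi_i+(1-s)^{1/2}\Gamma$, and let $\xi_i'$ be independent copies of the $\xi_i$. Gaussian integration by parts and the first fact give
\[
2\frac{d}{ds}E\chi(y_s)=\sum_iE\big\{s^{-1/2}\nabla\chi(y_s)[\xi_i]-\nabla^2\chi(y_s)[\xi_i',\xi_i']\big\}+\tO(\vartheta a/p).
\]
Expand the $i$th term about $y_s-s^{1/2}\xi_i$, which is independent of $(\xi_i,\xi_i')$. The first-order term has mean zero and the second-order terms cancel. Along the segment, $\Pi$ changes by a factor $\exp\{\tO(a)\}$. So the remainders sum to at most $C\vartheta^2n\max_{\alpha,\beta}E|\xi_{1,\alpha\beta}|^3=\tO(a)$. Hence $E\chi(y_1)-E\chi(y_0+\Gamma)\to0$, and a smooth approximation to an indicator completes the proof.
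\end{proof}

\begin{lemma}
There is a constant $R$ such that the following hold whp, uniformly in $x$.
\begin{enumerate}
\item[(a)] Every $u$ with $F_n(u,x)\ge\max F_n(\cdot,x)-1$ satisfies $|u|\le R$.
\item[(b)] $u^T\nabla F_n\le-c|u|^2$ for $|u|\ge R$, and $|\nabla F_n|=\tO(\rho)$ everywhere.
\item[(c)] On any fixed ball, $|F_n|$, $|\nabla F_n|$ and $\|\nabla^2F_n\|$ are at most $C$, and
\begin{align*}
|F_n(u,x)-F_n(u',x')|&\le CD^{1/3}+o_p(1),\\
\|\nabla^2F_n(u,x)-\nabla^2F_n(u',x')\|&\le CD+o_p(1).
\end{align*}
\end{enumerate}
\end{lemma}

\begin{proof}
Lemma 1 and \eqref{pop} give the bound on $|\nabla F_n|$. They also give (a) and (b) in the region $|u|\ge\ell^K$, for a large constant $K$. On $|u|\le\ell^K$, each bound in (G1) says that an admissible supremum is nonpositive. By Lemma 2 these bounds hold for $F_n+q$, up to $o_p(1)$. This gives (a) and (b). Part (c) follows in the same way from (G2), with \eqref{heat} controlling changes in $x$.
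\end{proof}

\subsection{Analysis of the Gaussian Field}

Put $\gamma=x^{-3/2}$, and let $\mathrm{sc}$ be the semicircle law on $[-2,2]$. At any fixed $u$, the gradient and Hessian of $\Xi$ are independent, because $\int\varphi\varphi'=0$. Their laws do not depend on $u$. Since $\int\varphi'^2=1/(4\sqrt\pi)$,
\[
\var\{\tr(M\nabla^2\Xi)\}=\gamma^2p^{-1}E\{\omega(\tZ^TM\tZ)^2\}
\]
for every symmetric $M$. Regressing on $\zeta=\partial_0^2\Xi\sim N(0,\gamma^2/p)$ gives
\begin{equation}\label{dec}
Q:=\nabla^2F=G+\zeta\Sigma-H,\qquad Q_{00}=\zeta-1,
\end{equation}
with $G$ centered Gaussian and independent of $\zeta$. By A2 and the Cauchy--Schwarz inequality,
\begin{align}
\var\{\tr(MG)\}&\le Cp^{-1}\|M\|_F^2,\label{vG}\\
\mathcal S(M):=E(GMG)&=\gamma^2p^{-1}\big[E\{\omega(\tZ^TM\tZ)\tZ\tZ^T\}-\Sigma M\Sigma\big]\notag\\
&=\gamma^2p^{-1}\tr(M)\,\Sigma+O(p^{-1/2}\|M\|).\label{SG}
\end{align}
By \eqref{vG} and Gaussian concentration, $\tr\psi(G+M)$ is sub-Gaussian about its mean with variance proxy $C\,\mathrm{Lip}(\psi)^2$, for any Lipschitz $\psi$.

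We use two results of Bandeira et al.\ (2023); the second is combined with the formula of Lehner (1999) for the edge of the free model. Let $G$ be a centered symmetric Gaussian $p\times p$ matrix with $\|EG^2\|\le C$ and $\var\{\tr(MG)\}\le v^2\|M\|_F^2$.
\begin{enumerate}
\item[(R1)] Let $M_0=I$ and $M_k=\sum_{i<k}\mathcal S(M_i)M_{k-1-i}$. Then $(p^{-1}E\tr G^{2k})^{1/2k}$ and $(p^{-1}\tr M_k)^{1/2k}$ differ by at most $C_kv^{1/2}$.
\item[(R2)] For deterministic symmetric $Q_0$ and $M\succ0$, with probability at least $1-e^{-s^2}$,
\[
\lambda_1(Q_0+G)\le\lambda_1\{M^{-1}+Q_0+\mathcal S(M)\}+C\{v^{1/2}(\log p)^{3/4}+vs\}.
\]
\end{enumerate}
Here $v=O(p^{-1/2})$.

\begin{lemma}
Uniformly over $u$ in a fixed ball and $x\in[x_-,x_+]$, the spectral distribution of $(Q-Q_{00}I)/\gamma$ converges weakly to $\mathrm{sc}$ in probability.
\end{lemma}

\begin{proof}
By \eqref{frob}, \eqref{SG} and induction, $M_k$ is bounded in operator norm and is within $o(p^{1/2})$ in Frobenius norm of $\gamma^{2k}I$ times the $k$th Catalan number. By (R1) and symmetry, the mean spectral distribution of $G/\gamma$ converges to $\mathrm{sc}$ with all its moments. For Lipschitz $\psi$, a fixed deviation of $p^{-1}\tr\psi(G)$ has probability at most $2e^{-cp^2}$. This permits a union bound over a net of $e^{Cp}$ points $(u,x)$, and (G2) extends the conclusion to all points. Finally $Q-Q_{00}I-G=\zeta(\Sigma-I)-(H-I)$ has bounded Frobenius norm whp.
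\end{proof}

The next lemma is the source of uniqueness. It uses a regularized version of the integral that counts stationary points. The regularization makes the integral large near an approximate stationary point as well as an exact one.

\begin{lemma}
Fix $x>1$, $R$ and $\epsilon>0$. There are $c,\theta>0$ such that whp every $|u|\le R$ with $|\nabla F(u,x)|\le\theta^2$ satisfies $\lambda_1(Q)\le-c$ and $|Q_{00}+1+\gamma^2|\le\epsilon$.
\end{lemma}

\begin{proof}
\emph{Step 1: the largest eigenvalue.} For small $\alpha>0$ take $M=(H-\alpha\Sigma-\alpha^2I)^{-1}$. By \eqref{frob}, $p^{-1}\tr M\to(1-\alpha-\alpha^2)^{-1}$. With $Q_0=-\gamma^2\Sigma-H$, \eqref{SG} gives
\[
M^{-1}+Q_0+\mathcal S(M)=-\alpha^2I-\Big\{\alpha-\frac{\gamma^2(\alpha+\alpha^2)}{1-\alpha-\alpha^2}\Big\}\Sigma+o(1).
\]
Since $\gamma<1$, we can fix $\alpha$ so that the term in braces is positive. Put $c=\alpha^2/4$. We may assume $\epsilon\|\Sigma\|\le c$. By (R2), for some $c_1>0$ and all large $n$,
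\begin{equation}\label{tail}
P\{\lambda_1(Q)\ge-2c\mid\zeta\}\le e^{-c_1p}\quad\text{when }|\zeta+\gamma^2|\le\epsilon .
\end{equation}

\emph{Step 2: a first moment.} Let $\mathcal B$ be the set of matrices with $\lambda_1(Q)\ge-2c$ or $|Q_{00}+1+\gamma^2|\ge\epsilon/2$. For $\tau\in(0,1)$ put $\mathcal D(Q)=\det(Q^2+\tau^2I)^{1/2}$. The function $\frac12\log(y^2+\tau^2)$ is $\tau^{-1}$-Lipschitz. Concentration, the convergence of the mean spectral distribution, and \eqref{frob} give
\[
E\{\mathcal D(Q)^2\mid\zeta\}^{1/2}\le\exp\{p\,\Omega(1-\zeta)+Cp\tau+o(p)(1+|\zeta|)\}
\]
uniformly in $\zeta$, where $\Omega(s)=\int\log|s-\gamma y|\,\mathrm{sc}(dy)$. The term $Cp\tau$ accounts for the regularization, since $\mathrm{sc}$ has a bounded density.

The semicircle potential $\Omega$ is continuously differentiable, with $\Omega''=1/(2\gamma^2)$ on $(-2\gamma,2\gamma)$ and $\Omega''<0$ outside its closure. For $\gamma<1$ it satisfies $\Omega(1+\gamma^2)=\gamma^2/2$ and $\Omega'(1+\gamma^2)=1$. Therefore
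\[
\Omega(1-\zeta)-\frac{\zeta^2}{2\gamma^2}\le-\frac{(\zeta+\gamma^2)^2}{4\gamma^2}.
\]
Apply the Cauchy--Schwarz inequality given $\zeta$, and integrate against the density of $\zeta$. Use the last display when $|\zeta+\gamma^2|\ge\epsilon/2$, and use it together with \eqref{tail} otherwise. For a small fixed $\tau$ and some $c_2>0$, we obtain $E\{\mathcal D(Q)I(Q\in\mathcal B)\}\le e^{-c_2p}$.

Let $\phi_\theta$ be the density of $N(0,\theta^2I/p)$, and define
\[
\mathcal V=\int_{\mathbb R^p}\mathcal D\{Q(u)\}\,I\{Q(u)\in\mathcal B\}\,\phi_\theta\{\nabla F(u,x)\}\,du .
\]
The gradient $\nabla F(u,x)$ is independent of $Q(u)$ and has the law of $\nabla\Xi(0,x)-Hu$. So for every $\theta$,
\[
E\mathcal V=E\{\mathcal D(Q)I(Q\in\mathcal B)\}/\det H\le e^{-c_2p+o(p)} ,
\]
where we used \eqref{frob}. Thus $\mathcal V\le e^{-c_2p/2}$ whp.

\emph{Step 3: a lower bound.} Work on the event (G2), and suppose that the conclusion fails at $u_0$. Put $Q_*=\{Q(u_0)^2+\tau^2I\}^{1/2}$, and consider $u=u_0+\theta Q_*^{-1}g$ with $|g|\le2$. Then $|u-u_0|\le2\theta/\tau$. For small $\theta$, the bound on the third derivative gives $Q(u)\in\mathcal B$ and
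\[
\mathcal D\{Q(u)\}\ge e^{-Cp\theta/\tau^2}\det Q_*,\qquad|\nabla F(u,x)|\le\theta(|g|+C\theta/\tau^2).
\]
The second bound uses $\|Q(u_0)Q_*^{-1}\|\le1$. The Jacobian of $g\mapsto u$ is $\theta^p/\det Q_*$, so
\[
\mathcal V\ge e^{-Cp\theta/\tau^2}\int_{|g|\le2}\phi_1(g)\,dg\ge\tfrac12e^{-Cp\theta/\tau^2}.
\]
For small fixed $\theta$ this contradicts Step 2.
\end{proof}

For the converse we compute, in two ways, the response of the maximum to a small linear tilt.

\begin{lemma}
Fix $0<x<1$ and $c>0$, and let $\hat u$ maximize $F(\cdot,x)$. For every sufficiently small $d>0$, whp some $u$ satisfies $|u-\hat u|\ge d$ and $F(u,x)>M(x)-cd^2$.
\end{lemma}

\begin{proof}
Let $g$ be uniform on the unit sphere and independent of $F$. For $\epsilon\in(0,1)$ put $M_\epsilon=\sup_u\{F(u,x)+\epsilon g^Tu\}$. Complete the square by shifting $u$ by $u_g=\epsilon H^{-1}g$. By stationarity of increments, given $g$ the variable
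\[
M_\epsilon-\tfrac12\epsilon^2g^TH^{-1}g-\{\Xi(u_g,x)-\Xi(0,x)\}
\]
has the law of $M(x)$. The term in braces has variance $O(1/p)$, $M(x)$ concentrates, and $g^TH^{-1}g\to^p1$ by \eqref{frob}. Hence
\begin{equation}\label{tilt}
M_\epsilon=M(x)+\epsilon^2/2+o_p(1).
\end{equation}

Now work on the event that no such $u$ exists and (G1)--(G2) hold. If $d$ is a small multiple of $c$, Taylor expansion on the sphere $|u-\hat u|=d$ gives $Q=Q(\hat u)\preceq-cI$. The tilted maximizer lies in a fixed ball by (G1). So for small $\epsilon$ it lies within $d$ of $\hat u$, and then within $C\epsilon$ by strong concavity. A second Taylor expansion gives
\[
M_\epsilon\le M(x)+\epsilon g^T\hat u+\tfrac12\epsilon^2g^T(-Q)^{-1}g+C\epsilon^3 .
\]
Here $g^T\hat u=o_p(1)$ and $g^T(-Q)^{-1}g=p^{-1}\tr(-Q)^{-1}+o_p(1)$. Lemma 4 and $Q\preceq-cI$ force $Q_{00}\le-2\gamma-c+o_p(1)$. Using Lemma 4 again,
\[
p^{-1}\tr(-Q)^{-1}\le\int\frac{\mathrm{sc}(dy)}{2\gamma-\gamma y}+o_p(1)=\frac1\gamma+o_p(1).
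\]
Since $\gamma>1$, this contradicts \eqref{tilt} for small fixed $\epsilon$. So the event has probability tending to zero.
\end{proof}

\begin{lemma}
\begin{enumerate}
\item[(a)] $M(x)\ge b(x)-o_p(1)$ for every $x\ge0$.
\item[(b)] $M(x)\le1/x-x^2/2+o_p(1)$ for every $x>0$.
\item[(c)] If $Z$ is normal, $M(x)\le b(x)+o_p(1)$ for every $x\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
By (G2) and the continuity of $b$, it suffices to treat $x>0$.

(a) On $[x,x_+]$ the function $M$ is whp Lipschitz, with a bounded constant. By the envelope theorem and \eqref{heat}, $M'(y)=yQ_{00}$ for almost every $y$, where $Q$ is the Hessian at a maximizer of $F(\cdot,y)$. Since $Q\preceq0$ there, Lemma 4 gives $Q_{00}\le-2y^{-3/2}+o_p(1)$. For $y>1$, Lemma 5 gives $Q_{00}=-1-y^{-3}+o_p(1)$. Thus $M'(y)\le b'(y)+o_p(1)$. By bounded convergence,
\[
M(x)\ge M(x_+)+b(x)-b(x_+)-o_p(1).
\]
Also $M(x_+)\ge F(0,x_+)=b(x_+)-1/x_++o_p(1)$. Let $x_+\to\infty$.

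(b) We have $p\,E\{\Xi(u+\Delta,x)-\Xi(u,x)\}^2=E\{\omega\,\psi(\Delta^T\tZ)\}$, where
\[
\psi(y)=4\sqrt\pi\int\Big\{\Phi\Big(\frac{s-y}x\Big)-\Phi\Big(\frac sx\Big)\Big\}^2ds
=4\sqrt\pi\,E\big(|y+\sqrt2x\mathcal N|-|\sqrt2x\mathcal N|\big)\le\frac{2y^2}x .
\]
By the Sudakov--Fernique inequality, $EM(x)$ can only increase if $\Xi$ is replaced by the linear field $u^Tg$ with $g\sim N\{0,2\Sigma/(px)\}$. This gives $EM(x)\le\tr(H^{-1}\Sigma)/(px)-x^2/2$, and the same bound holds for the maximum over a fixed ball. Now use \eqref{frob} and concentration.

(c) By (b) we may take $x<1$. For $\Delta\perp e_0$, normality gives
\[
E\psi(\Delta^T\tZ)=\bar\psi(|\Delta|^2),\qquad\bar\psi(s)=8\{(x^2+s/2)^{1/2}-x\}.
\]
We first remove $\omega$ and $H$. Fix $\epsilon>0$. Choose nonzero vectors $\Delta_1,\Delta_2,\dots$, orthogonal to each other and to $e_0$, for as long as possible subject to
\[
E\{\omega\,\psi(\Delta_i^T\tZ)\}>(1+\epsilon)\bar\psi(|\Delta_i|^2).
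\]
The variables $\psi(\Delta_i^T\tZ)/\bar\psi(|\Delta_i|^2)-1$ are independent and centered. They have bounded variances, because $\psi(y)\asymp\min(y^2,|y|)$. Each has covariance above $\epsilon$ with $\omega$. So if $m$ vectors are chosen, $m\epsilon\le C\sqrt m$.

Together with \eqref{frob}, this gives a subspace $\mathcal L\perp e_0$, of codimension at most $C/\epsilon^2$, on which
\[
E\{\omega\,\psi(\Delta^T\tZ)\}\le(1+\epsilon)\bar\psi(|\Delta|^2),\qquad\Delta^TH\Delta\ge(1-\epsilon)|\Delta|^2 .
\]
Restrict $u$ to a fixed ball. Write $u=v+v'$, with $v\in\mathcal L$ and $v'$ in the $H$-orthogonal complement of $\mathcal L$. Both parts are bounded, and $u^THu\ge v^THv$. By (G2), we may restrict $v'$ and $\varrho=|v|^2>0$ to sets whose sizes are bounded in $n$, at an arbitrarily small cost. By concentration, it is enough to bound the expected maximum for each fixed $(v',\varrho)$. By the Sudakov--Fernique inequality, this is at most
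\[
E\max_{v\in\mathcal L,\ |v|^2=\varrho}\Xi^\circ(v)-(\varrho+x^2)/2+C\epsilon ,
\]
where $\Xi^\circ$ is centered Gaussian with increment variances $\bar\psi(|v_1-v_2|^2)/p$.

On the sphere, these variances equal $2\{\xi(1)-\xi(r)\}/p$, where $r=v_1^Tv_2/\varrho$ and
\[
\xi(r)=4\{y(0)-y(r)\},\qquad y(r)=\{x^2+\varrho(1-r)\}^{1/2}.
\]
The power series of $\xi$ has nonnegative coefficients and radius of convergence above one. For such $\xi$, we use the ground state formula for spherical mixed spin models (Chen and Sen, 2017; Jagannath and Tobasco, 2017). It states that the expected maximum of the centered Gaussian field with covariance $\xi(v_1^Tv_2)/m$ on the unit sphere of $\mathbb R^m$ tends to
\[
\inf_\phi\frac12\Big\{\xi'(0)\phi(0)+\int_0^1\Big(\xi''\phi+\frac1\phi\Big)dr\Big\}.
\]
The infimum is over positive, continuous, nonincreasing, concave $\phi$. By rotation invariance, the linear term of $\xi$ acts as the external field in those papers.

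Here $\dim\mathcal L/p\to1$, $\xi'=2\varrho/y$, $\xi''=\varrho^2/y^3$ and $dr=-2y\,dy/\varrho$. Take $\phi=\min(y^{3/2},1)/\varrho$, and write $y_*=y(0)$. If $y_*\ge1$, the functional equals
\[
\frac1{y_*}+\int_1^{y_*}(y^{-2}+y)\,dy+\int_x^12y^{-1/2}dy=\frac{y_*^2}2+\frac92-4\sqrt x .
\]
If $y_*<1$, it equals $5\sqrt{y_*}-4\sqrt x$, which is at most the same expression. Subtracting $(\varrho+x^2)/2=y_*^2/2$ leaves $b(x)$. Let $\epsilon\to0$.
\end{proof}

\subsection{Proof of Theorem 1}

Let $R$ be as in Lemma 3, and note that $\nabla_\eta^2\tS=\kappa\nabla^2F_n$.

(i.) By Lemma 5 and the bound on $\|Q\|$ in (G2), there are $c,K_1>0$ such that whp
\begin{equation}\label{key}
\lambda_1\{\nabla^2F(u,x')\}\le-c+K_1|\nabla F(u,x')|\qquad(|u|\le R+2)
\end{equation}
at $x'=x$. After reducing $c$, (G2) and \eqref{heat} extend this to $x'$ in a fixed neighborhood of $x$. Inequality \eqref{key} says that the admissible statistic
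\[
\inf_{u,\,x',\,|e|=1}\ \sup_{|e'|\le1}\ \{K_1\partial_{e'}F(u,x')-\partial_e^2F(u,x')\}
\]
is at least $c$. By Lemma 2, \eqref{key} holds whp for $F_n$, with a smaller $c$. In particular it holds at $x'=h/a$.

By Lemma 3(b), no point with $|u|\ge R$ is stationary or a local maximizer, since $F_n$ increases in the feasible direction $-u$. On $|u|=R$ the field $-\nabla F_n$ points outward, so it has degree one on the ball. By \eqref{key}, each of its zeros has a positive definite Jacobian, and hence index one. There is therefore exactly one zero, and \eqref{key} bounds the Hessian there.

(ii.) In the coordinates $u$ the step size is $\kappa\beta_n$. The parameter set is convex and contains $u=0$, so projection does not increase $|u|$. For large $K$, Lemma 3(b) shows that a step from $|u|\ge R$ multiplies $|u|^2$ by at most $1-c\beta_n$. A step from $|u|\le R$ has length at most one. After $O(\ell/\beta_n)$ steps the iterates therefore stay in $|u|\le R+1$, where the projection is inactive.

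On that ball, $\max F_n-F_n\le C|\nabla F_n|^2$. Where the gradient exceeds a small constant, this holds because $F_n$ is bounded. Elsewhere, \eqref{key} and the bound on the Hessian make $F_n$ strongly concave on a surrounding ball of fixed radius. That ball contains a stationary point, which must be the maximizer, and strong concavity gives the inequality.

Since the Hessian is bounded, each further step multiplies $\max F_n-F_n$ by at most $1-c\beta_n$. A small gap in value implies a small gradient, and strong concavity then bounds the distance to the maximizer. So $O(\beta_n^{-1}\log n)$ steps suffice.

(iii.) Fix $c>0$. Apply Lemma 6 with $c/32$ and a small $d$. For a fixed ball, whp
\[
\sup_{|u-u'|\ge d}\{F(u,x)+F(u',x)\}\ge2M(x)-cd^2/32 ,
\]
where $u,u'$ range over the ball. Since $M(x)$ concentrates, Lemma 2 can be applied to the two sides separately. By Lemma 3, the same inequality holds for $F_n(\cdot,h/a)$ and its maximum, up to $o_p(1)$. Let $\tilde u$ maximize $F_n(\cdot,h/a)$. One of the two points is at distance at least $d/2$ from $\tilde u$, and its value is at least $\max F_n-cd^2/32-o_p(1)$.

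Suppose that $\nabla^2F_n(\tilde u,h/a)\preceq-cI$. For small $d$, Lemma 3(c) gives $F_n\le\max F_n-cd^2/16$ on the sphere $|u-\tilde u|=d/2$. So the maximum over the compact set of parameters with $|u-\tilde u|\ge d/2$ is attained off that sphere. The point attaining it is a second local maximizer. \qed

\subsection{Proof of Theorem 2 and Corollary 1}

By Lemma 3, $B_n(h)/(\kappa a^2)=\sup_{|u|\le R}F_n(u,x)+o_p(1)$, and we may enlarge $R$ to cover the maximizer of $F$. Lemmas 2 and 7 now give all the statements about $B_n$. For the last of them, note that $b\ge1/2$ on $[0,1]$ and that the only zero of $b$ is $2^{1/3}$.

For the regret, let $b^+=b$ if $Z$ is normal, and $b^+(y)=1/y-y^2/2$ otherwise. In the cases covered by (i.), $b^+(x)=b(x)$. By the scaling property of $\Xi$, for $\lambda>0$ the variable $\sup_u\{F(u,x)-(\lambda-1)q(u,x)\}$ has the law of $\lambda^{-1/3}M(\lambda^{2/3}x)$. Bound it by Lemma 7, transfer the bound to $F_n$ on $|u|\le R$, and evaluate at $\tilde u=(\tilde\eta_h-\eo)/a$. This gives
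\[
b(x)-(\lambda-1)q(\tilde u,x)\le\lambda^{-1/3}b^+(\lambda^{2/3}x)+o_p(1).
\]
The derivative of the right side at $\lambda=1$ is $-3/2$ if $x\le1$, and $-(1/x+x^2/2)$ if $x\ge1$. Letting $\lambda\to1$ from both sides shows that $q(\tilde u,x)\to^p\mathcal R(x)+x^2/2$. Finally,
\[
R_n(h)/(\kappa a^2)=-\bar F(\tilde u,0)=q(\tilde u,x)-x^2/2+o_p(1).
\]

For the corollary, pass to a subsequence along which $h_*/h_c$ converges. Put $\alpha=\kappa h_c^3/h_*$ and $\beta=\kappa h_*^2/2$. Theorem 2 gives $d_1=\alpha/2+3\beta+o_p(a^2)$ and $d_2=\alpha/4+12\beta+o_p(a^2)$. Hence
\[
\frac{6(4d_1-d_2)}{2d_2-d_1}=\frac\alpha{2\beta}+o_p(1)=\frac{h_c^3}{h_*^3}+o_p(1).
\]
The remaining claims follow from Theorems 1 and 2 with $x=2^{1/3}$. \qed

\subsection{Proof of Theorem 3}

We first show that, for each fixed $m$, uniformly over $u$ in a fixed ball and $y\in[x_-,x_+]$,
\begin{equation}\label{edge}
\lambda_{m+1}\{\nabla^2F_n(u,y)\}\ge\partial_0^2F_n(u,y)+2y^{-3/2}-o_p(1).
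\end{equation}
This does not need normality. Let $C_1$ be at least twice the bound on $\|\nabla^2F_n\|$ in Lemma 3(c). Consider the admissible statistic
\[
\inf_{u,\,y,\,|v_1|,\dots,|v_m|\le1}\ \sup_{|e|=1}\Big\{\partial_e^2F(u,y)-\partial_0^2F(u,y)-2y^{-3/2}-C_1\sum_{i\le m}(e^Tv_i)^2\Big\}.
\]
By Lemma 4 it is at least $-o_p(1)$: choose $e$ orthogonal to the $v_i$ in the span of the top $m+1$ eigenvectors. By Lemma 2 the same holds for $F_n$. Taking the $v_i$ to be the top $m$ eigenvectors of $\nabla^2F_n$ gives \eqref{edge}.

Fix $x_0>1$ and $x_1\in(x,1)$. We measure the algorithm in the coordinates $(u,y)$, so that its squared step length is $d^2=(x_0^2-x_1^2)/J+o_p(1)$. By Theorems 1 and 2, it starts in a fixed ball with value $b(x_0)+o_p(1)$. The steps are orthogonal, so each run stays within $x_0+o_p(1)$ of its start. The constants below therefore do not depend on $J$.

Consider one step from $(u,y)$, and let $Q=\nabla^2F_n(u,y)$. By Lemma 3(c) and the choice of sign, moving $u$ increases $F_n$ by at least $\frac12d^2e^TQe-Cd^3-o_p(1)$. By Lemma 1, $F_n$ and its Hessian are within $o_p(1)$ of those of $\Xi_n-q$, which solves \eqref{heat}. So reducing $y^2$ by $d^2$ adds at least $-\frac12d^2Q_{00}-Cd^3-o_p(1)$.

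Fewer than $kJ$ directions are excluded, so $e^TQe\ge\lambda_{kJ}(Q)$. By \eqref{edge}, the step gains at least $d^2y^{-3/2}-Cd^3-o_p(1)$. The leading terms form a Riemann sum for $\int_{x_1^2}^{x_0^2}s^{-3/4}ds$. Thus each output $u_i$ satisfies
\[
F_n(u_i,x_1)\ge b(x_0)+4(\sqrt{x_0}-\sqrt{x_1})-C_{x_1}J^{-1/2}-o_p(1).
\]
By Lemma 3(c), changing $x_1$ to $h/a$ costs at most $C(x_1-x)^{1/3}+o_p(1)$. This constant does not depend on $x_1$, because the bound for function values holds on all of $[0,x_+]$.

As $x_0\downarrow1$ and $x_1\downarrow x$, the quantity $b(x_0)+4(\sqrt{x_0}-\sqrt{x_1})$ tends to $9/2-4\sqrt x=b(x)$. By Theorem 2, this is the limit of $\max F_n(\cdot,h/a)=B_n(h)/(\kappa a^2)$, and it is positive. Choosing $x_0$ and $x_1$ first, and then $J$ large, proves (i.).

All $kJ$ steps are mutually orthogonal, so $|\eta_i-\eta_j|^2=2(h_0^2-h_1^2)$ for $i\ne j$. This proves (ii.) when $x_1$ is close enough to $x$. \qed

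\section*{References}
\begingroup\small\parindent0pt\parskip3pt

Asgari, K., Montanari, A. and Saeed, B. (2025). Local minima of the empirical risk in high dimension: general theorems and convex examples. arXiv:2502.01953.

Bandeira, A. S., Boedihardjo, M. T. and van Handel, R. (2023). Matrix concentration inequalities and free probability. \emph{Invent. Math.} 234.

Ben Arous, G., Bourgade, P. and McKenna, B. (2024). Landscape complexity beyond invariance and the elastic manifold. \emph{Comm. Pure Appl. Math.} 77.

Chen, W.-K. and Sen, A. (2017). Parisi formula, disorder chaos and fluctuation for the ground state energy in the spherical mixed $p$-spin models. \emph{Comm. Math. Phys.} 350.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. \emph{Ann. Statist.} 41.

Feng, H., Ning, Y. and Zhao, J. (2022). Nonregular and minimax estimation of individualized thresholds in high dimension with binary responses. \emph{Ann. Statist.} 50.

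Fyodorov, Y. V. (2004). Complexity of random energy landscapes, glass transition, and absolute value of the spectral determinant of random matrices. \emph{Phys. Rev. Lett.} 92.

Fyodorov, Y. V. and Sommers, H.-J. (2007). Classical particle in a box with random potential: exploiting rotational symmetry of replicated Hamiltonian. \emph{Nuclear Phys. B} 764.

Guruswami, V. and Raghavendra, P. (2009). Hardness of learning halfspaces with noise. \emph{SIAM J. Comput.} 39.

Horowitz, J. L. (1992). A smoothed maximum score estimator for the binary response model. \emph{Econometrica} 60.

Huang, B. and Sellke, M. (2023). Strong topological trivialization of multi-species spherical spin glasses. arXiv:2308.09677.

Jagannath, A. and Tobasco, I. (2017). Low temperature asymptotics of spherical mean field spin glasses. \emph{Comm. Math. Phys.} 352.

Jiang, R., Lu, W., Song, R. and Davidian, M. (2014). On estimation of optimal treatment regimes for maximizing $t$-year survival probability. arXiv:1407.7820.

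Kim, J. and Pollard, D. (1990). Cube root asymptotics. \emph{Ann. Statist.} 18.

Klimovsky, A. (2012). High-dimensional Gaussian fields with isotropic increments seen through spin glasses. \emph{Electron. Commun. Probab.} 17.

Lehner, F. (1999). Computing norms of free operators with matrix coefficients. \emph{Amer. J. Math.} 121.

Maillard, A., Ben Arous, G. and Biroli, G. (2020). Landscape complexity for the empirical risk of generalized linear models. \emph{Proc. Mach. Learn. Res.} 107.

Mei, S., Bai, Y. and Montanari, A. (2018). The landscape of empirical risk for nonconvex losses. \emph{Ann. Statist.} 46.

M\'ezard, M. and Parisi, G. (1991). Replica field theory for random manifolds. \emph{J. Physique I} 1.

Mukherjee, D., Banerjee, M. and Ritov, Y. (2021). Optimal linear discriminators for the discrete choice model in growing dimensions. \emph{Ann. Statist.} 49.

Munteanu, A., Omlor, S. and Phillips, J. M. (2026). Hardness of high-dimensional linear classification. arXiv:2603.19061.

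Schulz, U., Villain, J., Br\'ezin, E. and Orland, H. (1988). Thermal fluctuations in some random field models. \emph{J. Stat. Phys.} 51.

Subag, E. (2021). Following the ground states of full-RSB spherical spin glasses. \emph{Comm. Pure Appl. Math.} 74.

Wu, Y. and Wang, L. (2021). Resampling-based confidence intervals for model-free robust inference on optimal treatment regimes. \emph{Biometrics} 77.

Zhang, B., Tsiatis, A. A., Laber, E. B. and Davidian, M. (2012). A robust method for estimating optimal treatment regimes. \emph{Biometrics} 68.

\endgroup
\end{document}
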